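# CRITICAL POINTS OF THE MEAN AND THE COST OF AN ARBITRARY SELECTION PROBABILITY IN VARIANCE FUNCTION ESTIMATION WITH MISSING COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether a variance function can be estimated at the oracle rate when the covariate is missing at random and the selection probability is only known to be bounded below. The error law is assumed to have exponential tails and to be Lipschitz in the covariate, and the density of the covariate given the response to grow at most quadratically in the response. No smoothness in the response is assumed. For a smooth mean and a variance of Hölder order $\beta>1$, the oracle sup-norm rate $(\log n/n)^{\beta/(2\beta+1)}$ is attainable if and only if the mean has no degenerate critical point. If its flattest critical point has order $m\ge3$ and $\beta\le2$, the minimax rate is $n^{-\beta/(2\beta+m-1)+o(1)}$. If the mean is constant on an interval, no estimator is uniformly consistent. The lower bounds hold even when the mean is known, and extend to confidence bands and tests of homoscedasticity. The upper bounds are attained without knowing the mean, by weights that do not estimate the selection probability.

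*Key words and phrases:* Critical point, minimax rate, missing at random, oracle rate, spacings, variance function.

## 1. Introduction

A classical question in variance function estimation is how much the mean matters. Hall and Carroll (1989) and Wang et al. (2008) studied it for fixed designs, and Shen et al. (2020) for random designs. Aronow and Lopatto (2026) and Dobriban et al. (2026) treated a constant variance under multivariate random designs. In these works the mean is harmful only when it is unknown and rough. We show that with missing covariates it can be harmful by being flat, even when it is known.

Consider the model
$$Y=g(X)+\varepsilon,\qquad \mathrm E(\varepsilon|X)=0,\qquad \mathrm E(\varepsilon^2|X=x)=\sigma^2(x),\tag{1.1}$$
with $X\in[0,1]$. We observe $n$ independent copies of $(\delta,\delta X,Y)$, where $\delta$ is binary and $P(\delta=1|X,Y)=\pi(Y)$.

Cai and Wang (2023) showed that an inverse-probability-weighted spline-kernel estimator of $\sigma^2$ is asymptotically equivalent to an oracle that knows $g$ and $\pi$. They assume a parametric model for $\pi$. Their condition on the error distribution asks for a derivative in the covariate, and for none in the error. It is natural to ask whether the model for $\pi$ can be deleted under a condition of this kind.

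Existing ways of avoiding such a model require smoothness in the always observed variable, here $Y$. One may smooth the selection probability (Wang et al. (1997), Efromovich (2011)), or match on $Y$ when the conditional law given $Y$ is smooth (Abadie and Imbens (2006)). Robins et al. (2009) studied minimax rates in terms of the two degrees of smoothness. With neither, uniformly consistent estimation is in general impossible (Robins and Ritov (1997)).

Model (1.1) offers another route. Where $g'\neq0$, a change in $x$ shifts the law of $Y$, so averaging over $x$ turns smoothness in $x$ into smoothness in $y$. We find that in a window of width $h$ where $|g'|\asymp\gamma$, ignorance of $\pi$ costs $(n\gamma)^{-1/2}$, against the oracle's error $(nh)^{-1/2}$. Next to a critical point of order $m$ one has $\gamma\asymp h^{m-1}$. An ordinary maximum or minimum is therefore the flattest point that leaves the rate unchanged. We know of no earlier result linking the cost of missing data to the critical points of the mean.

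Section 2 gives the estimator and the theorems. Section 3 decomposes the estimation error, Section 4 discusses the choice of $m$ and some examples, and Section 5 concludes. The remaining proofs are in the Supplementary Material below.

## 2. Main Results

Write $\langle y\rangle=1+|y|$, and let $f_X$ and $f_Y$ be the marginal densities. Fix $\beta>1$ and integers $m,M\ge2$.

(B1) *The functions $g$ and $\sigma^2$ lie in the Hölder ball of order $\beta$ and radius $M$ on $[0,1]$, and $f_X\ge1/M$.*

(B2) *The pair $(X,\varepsilon)$ has a density $f(x,u)$ that is absolutely continuous in $x$, and*
$$\sup_x\int \exp(|u|/M)\{f(x,u)+|\partial_xf(x,u)|\}\,du\le M.$$

(B3) *For every $x$ and almost every $y$, $f(x,y-g(x))\le M\langle y\rangle^2f_Y(y)$.*

(B4) *The function $\pi$ is measurable and $1/M\le\pi\le1$.*

(B5) *The mean is in $C^2[0,1]$. There is a nonempty set $\mathcal Z\subset[0,1]$ of at most $M$ points such that, with $d(x)=\mathrm{dist}(x,\mathcal Z)$,*
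$$|g'|\ge d^{m-1}/M\quad\text{and}\quad |g''|\le M|g'|/d\quad\text{off }\mathcal Z.$$

Assumption (B2) is a quantitative analogue, for $\varepsilon$, of the differentiability that Cai and Wang (2023) require for the centered squared error. Assumption (B3) says that $Y$ does not reveal $X$ too precisely. Neither requires continuity in $u$ or $y$.

A critical point $x_0$ has *order* $k\ge2$ if $g^{(k)}(x_0)$ is the first nonzero derivative there. By Taylor's formula, (B5) holds for large $M$ whenever $g\in C^m[0,1]$ and all its critical points have order at most $m$.

Let $\mathcal P_m$ be the set of laws satisfying (B1)–(B5). Let $\mathcal P(g)$ be the set of laws with mean $g$ satisfying (B1)–(B4).

**The estimator.** Suppose that $(\beta-2)(m-2)<1$, which holds whenever $\beta\le2$ or $m=2$. We can then choose $a$ with $m\beta<a<2\beta+2m-3$. Take $1/h$ to be an integer, with
$$h\asymp\begin{cases}(\log n/n)^{1/(2\beta+1)},&m=2,\\ n^{-1/(2\beta+m-1)},&m\ge3,\end{cases}$$
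and put
$$r_n=h^\beta,\qquad t=(h^{m-1}/n)^{1/2},\qquad s=h^a,\qquad T=\lceil\log^2n\rceil.$$

Cut each interval $[j,j+1)$, $-T\le j<T$, into $\lceil t^{-1}\langle j\rangle^{-6}\rceil$ equal *strata*. Cut each stratum into equal *cells* of length between $s/2$ and $s$. Split the sample in half. Let $\hat f$ be the histogram estimator of $f_Y$ on these cells, computed from all responses in the first half.

From now on, $i$ runs over the complete cases in the second half with $Y_i\in[-T,T)$. Let $\Delta_i$ be the distance from $Y_i$ to the next larger such response or to the right end of its stratum, whichever is nearer. Define
$$\hat W_i=\min\{\Delta_i\hat f(Y_i),\ hr_n/\log^6n\}.\tag{2.1}$$

The law of $X$ given $Y$ is unchanged by selection. Hence $\sum_i\hat W_iV(X_i,Y_i)$ behaves like a Riemann sum for $f_Y(y)\mathrm E\{V(X,Y)|Y=y\}$, whatever $\pi$ is. This product can be much smoother than its two factors, whereas matching relies on the second factor alone. Spacings have been used as integration weights by Yakowitz, Krimmel and Szidarovszky (1978) and Lewbel and Schennach (2007).

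Next cut $[0,1]$ into *blocks* of length $h$, and each block into $N=6M+1$ equal *bins*. On a block with left end $x_*$, let $z(x)$ have entries $\{(x-x_*)/h\}^j$, $0\le j<\lceil\beta\rceil$. For each bin $B$ of the block and $l=1,2$, set
$$\hat\Gamma_B=h^{-1}\sum_{X_i\in B}\hat W_iz(X_i)z(X_i)^T,\qquad
\hat\mu_{l,B}(x)=z(x)^T\hat\Gamma_B^{-1}h^{-1}\sum_{X_i\in B}\hat W_iz(X_i)Y_i^l,$$
with $\hat\mu_{l,B}=0$ if $\hat\Gamma_B$ is singular. For $x$ in the block, define
$$\hat\sigma^2(x)=\operatorname*{median}_{B}\{\hat\mu_{2,B}(x)-\hat\mu_{1,B}^2(x)\}.\tag{2.2}$$
The median removes the influence of the bins near $\mathcal Z$ without locating them.

**Theorem 1.** *If $(\beta-2)(m-2)<1$, then*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_m}P\{\|\hat\sigma^2-\sigma^2\|_\infty>Kr_n\}=0.$$

The lower bound holds for each individual mean.

**Theorem 2.** *Let $g$ be Hölder of order $\beta>1$, with $g'(x)=O(|x-x_0|^{m-1})$ near some $x_0\in[0,1]$. Let $M$ be large enough, depending on $g$, $\beta$ and $m$. There are a constant $C$ and, for large $n$, two priors on $\mathcal P(g)$ with the following properties.*

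(a) *Under the first, $\sigma^2$ is a fixed constant $\sigma_0^2$.*

(b) *Under the second, $\sigma^2$ is a fixed function that equals $\sigma_0^2$ outside a small neighborhood of $x_0$, and*
$$\sigma^2(x_0)-\sigma_0^2\ge\epsilon_n=n^{-\beta/(2\beta+m-1)}\exp(-C\sqrt{\log n}).$$

(c) *The total variation distance between the two resulting laws of the data tends to zero.*

*If $g$ is constant near $x_0$, then $\epsilon_n$ can be taken to be a positive constant.*

It follows that no test of homoscedasticity with level $\alpha$ over $\mathcal P(g)$ has worst-case power above $\alpha+o(1)$ against variances that oscillate by at least $\epsilon_n$. Similarly, a band with coverage $1-\alpha$ over $\mathcal P(g)$ contains both variance functions with probability at least $1-2\alpha-o(1)$ under the first prior. On that event its width at $x_0$ is at least $\epsilon_n$. Conversely, under the condition of Theorem 1, the band $\hat\sigma^2\pm Kr_n$ has asymptotic coverage at least $1-\alpha$ over $\mathcal P_m$ for large $K$.

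Define the minimax rate at $g$ by
$$\mathcal R_n(g)=\inf\Big\{\epsilon:\ \inf_{\tilde\sigma^2}\sup_{P\in\mathcal P(g)}P(\|\tilde\sigma^2-\sigma^2\|_\infty>\epsilon)\le1/4\Big\}.$$

**Theorem 3.** *Let $g\in C^\infty[0,1]$ and $\beta>1$, and let $M$ be large enough, depending on $g$ and $\beta$.*

(a) *$\mathcal R_n(g)\asymp(\log n/n)^{\beta/(2\beta+1)}$ if and only if $g'$ and $g''$ have no common zero in $[0,1]$.*

(b) *If the largest order of a critical point is $m$, with $3\le m<\infty$ and $(\beta-2)(m-2)<1$, then*
$$\mathcal R_n(g)=n^{-\beta/(2\beta+m-1)+o(1)}.$$

(c) *If $g$ is constant on an interval, then $\liminf_n\mathcal R_n(g)>0$.*

The rate in (a) is the usual sup-norm rate for fully observed data. For $\beta=2$, the exponent is $2/5$ without degenerate critical points, and $2/(m+3)$ for every $m\ge3$.

## 3. Error Decomposition

Constants and $O_p$ terms are uniform over $\mathcal P_m$. The notations $\tilde O$ and $\tilde O_p$ hide powers of $\log n$, and $p_n\ll q_n$ means $p_n/q_n=O(n^{-c})$ for some $c>0$. Up to logarithms, $n^{-1}$ is $h^{2\beta+m-1}$ and $t$ is $h^{\beta+m-1}$. The choice of $a$ therefore gives
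$$\begin{gathered}
t+n^{-1/2}+s^{1/m}+(nh^m)^{-1}+(n^2sh)^{-1/2}\ll r_n,\qquad n^{-1}+t/(ns)\ll hr_n,\\
s\ll t,\qquad th^{1-m}=(nt)^{-1}\lesssim r_n,\qquad \log n/(nh)\lesssim r_n^2.
\end{gathered}\tag{3.1}$$

Call a bin *regular* if $d\ge h/N$ on it. At most $3M$ bins are not regular, so regular bins form a majority in every block. Let $\mathcal V$ consist of the $O(1/h)$ functions
$$V(x,y)=w(x)y^l,\qquad w(x)=h^{-1}\{(x-x_*)/h\}^j1_B(x),$$
with $B$ regular, $0\le l\le2$ and $0\le j\le2\lceil\beta\rceil-2$. For $V\in\mathcal V$, put
$$\psi(y)=\mathrm E\{V(X,Y)|Y=y\},\qquad\rho=\psi f_Y.$$
Then $\mathrm EV=\int\rho$, and (B3) gives
$$|\psi(y)|\lesssim\langle y\rangle^4,\qquad \mathrm E(V^2|Y=y)\lesssim\langle y\rangle^6/h.\tag{3.2}$$

Call a stratum $S$ *good* if $\sup_Sf_Y\le4\inf_Sf_Y$, and *bad* otherwise. Here and below, suprema and infima of densities are essential ones. An index $i$ is good or bad according to its stratum.

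Let $\bar f=\mathrm E\hat f$ and $J_i=[Y_i,Y_i+\Delta_i)$. The $J_i$ are disjoint. Let $\mathcal U$ be the complement in $\mathbb R$ of the union of the good $J_i$. By Lemma 3 below, with probability tending to one, the cap in (2.1) is inactive for all good $i$. On that event,
$$\sum_i\hat W_iV(X_i,Y_i)-\mathrm EV=I_1+I_2+I_3+I_4+I_5,$$
where
$$\begin{aligned}
I_1&=\sum_i\hat W_i\{V(X_i,Y_i)-\psi(Y_i)\},\\
I_2&=\sum_{\rm good}\Delta_i(\hat f-\bar f)(Y_i)\psi(Y_i),\\
I_3&=\sum_{\rm good}\Delta_i(\bar f-f_Y)(Y_i)\psi(Y_i),\\
I_4&=\sum_{\rm good}\Big\{\Delta_i\rho(Y_i)-\int_{J_i}\rho\Big\},\\
I_5&=\sum_{\rm bad}\hat W_i\psi(Y_i)-\int_{\mathcal U}\rho.
\end{aligned}$$

**Proposition 1.** *Under the conditions of Theorem 1, $\max_{V\in\mathcal V}|I_k|=O_p(r_n)$ for $k=1,\dots,5$.*

*Proof of Theorem 1.* By Proposition 1, on all regular bins the matrix $\hat\Gamma_B$ and the weighted sums in $\hat\mu_{l,B}$ are within $O_p(r_n)$ of their population versions. The matrices $h^{-1}\int_Bzz^Tf_X$ have eigenvalues bounded away from zero, because $|B|=h/N$ and $f_X\ge1/M$.

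The functions $\mu_1=g$ and $\mu_2=g^2+\sigma^2$ are within $O(h^\beta)$ of their Taylor polynomials on each block, and the population fit reproduces those polynomials. Hence $\hat\mu_{l,B}-\mu_l=O_p(r_n)$ on the whole block, uniformly over regular bins. These bins are a majority, so the median in (2.2) has error $O_p(r_n)$. ∎

## 4. Implementation

**Choice of $m$.** An upper bound $m^*$ suffices when $\beta\le2$. Write $\hat\sigma_k^2$ and $r_{n,k}$ for the estimator and rate tuned to order $k$. Select the smallest $k\in\{2,\dots,m^*\}$ such that
$$\|\hat\sigma_k^2-\hat\sigma_{k'}^2\|_\infty\le r_{n,k'}\log n\qquad\text{for all }k<k'\le m^*.$$
The classes $\mathcal P_k$ increase with $k$. Under $\mathcal P_m$ with $m\le m^*$, Theorem 1 therefore shows that the selected order is at most $m$ with probability tending to one. The resulting error is $O_p(r_{n,m}\log n)$ in general, and $O_p(r_{n,2})$ when $m=2$.

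**Examples.** Suppose that $f_X$, $g$ and $\sigma$ are smooth, with $f_X,\sigma>0$. Normal errors satisfy (B2). They also satisfy (B3), because the logarithm of the density of $(X,Y)$ has $x$-derivative $O(\langle y\rangle^2)$. Both assumptions also hold for mixtures, with smooth weights depending on $x$, of finitely many centered measurable densities lying between two positive multiples of $e^{-|u|}$.

Take $\beta=2$ and the two means simulated by Cai and Wang (2023). The mean $\sin(\pi x)+x^2+1$ has a single critical point in $[0,1]$, which is nondegenerate, so its rate is $(\log n/n)^{2/5}$. The mean $x^3e^x+1$ has a critical point of order three at zero, so its rate on $[0,1]$ is $n^{-1/3+o(1)}$. These are worst-case rates over the error law and $\pi$, and do not conflict with results for a parametric $\pi$.

## 5. Conclusion

Under (B1)–(B4), the slope of the mean can replace a model for the selection probability. For a smooth mean it does so at no cost in rate exactly when every critical point is nondegenerate.

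The comparison with the oracle concerns rates, and we have not derived a limit law for the estimator. We have also not determined the factor $n^{o(1)}$ in Theorem 3(b), or the exponent when $(\beta-2)(m-2)\ge1$. Assumption (B3) cannot simply be omitted, as the remark in Section S3 shows.

## Supplementary Material

### S1. Preliminary lemmas

The first lemma is the integration by parts behind van der Corput's estimate; see Stein (1993, Chapter VIII).

**Lemma 1.** *Let $w$ vanish near $\mathcal Z$, and let $w/g'$, extended by zero outside $[0,1]$, have bounded variation. Then $p_w(y)=\int w(x)f(x,y-g(x))\,dx$ has an absolutely continuous version, and*
$$|p_w'(y)|\le\int f(x,y-g(x))\,|\mathrm d(w/g')|(x)+\int|w/g'|(x)\,|(\partial_xf)(x,y-g(x))|\,dx.$$

*Proof.* For $\zeta\in C_c^\infty(\mathbb R)$,
$$\int\zeta'p_w=\iint\frac{wf}{g'}\,\partial_x\{\zeta(g(x)+u)\}\,dx\,du=-\iint\zeta(g(x)+u)\,\mathrm d_x\Big(\frac{wf}{g'}\Big)du.$$
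Apply the product rule, and substitute $y=g(x)+u$ for each fixed $x$. ∎

**Lemma 2.** *The following bounds hold on $\mathcal P_m$.*

(a) *For $V\in\mathcal V$,*
$$|\rho'(y)|\lesssim h^{-m}\langle y\rangle^4f_Y(y)+h^{1-m}\langle y\rangle^2D_V(y),$$
*where $D_V\ge0$ and $\int\langle y\rangle^8D_V\lesssim1$.*

(b) $\int_{-T}^T|\bar f-f_Y|\lesssim s^{1/m}$.

(c) $\sum_{S\ \rm bad}|S|\sup_Sf_Y=\tilde O(t)$.

*Proof.* By (B5), $|1/g'|\lesssim d^{1-m}$ and $|(1/g')'|\lesssim d^{-m}$.

(a) Here $\rho=y^lp_w$, $|p_w|\lesssim\langle y\rangle^2f_Y$, and $w/g'$ has variation $O(h^{-m})$. Apply (B3) to the first term in Lemma 1. For the second, take $D_V(y)=\int|w(x)|\,|(\partial_xf)(x,y-g(x))|\,dx$ and use (B2).

(b) For $0<\lambda\le1$, let $p_\lambda$ be $p_w$ with $w=1\{d\ge\lambda\}$. The set $\{d<\lambda\}$ has measure at most $2M\lambda$. Lemma 1, (B2) and (B3) give
$$\int|p_\lambda'|\lesssim\lambda^{1-m},\qquad \int(f_Y-p_\lambda)\lesssim\lambda,\qquad 0\le f_Y-p_\lambda\le2M^2\lambda\langle y\rangle^2f_Y.$$
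Averaging over cells contracts $L^1$, so $\int_{-T}^T|\bar f-f_Y|\lesssim\lambda+s\lambda^{1-m}$. Take $\lambda=s^{1/m}$.

(c) Take $\lambda=(2M\langle T\rangle)^{-2}$, so that $f_Y/2\le p_\lambda\le f_Y$ on $[-T,T]$. On a bad stratum,
$$\int_S|p_\lambda'|\ge\tfrac12\sup_Sf_Y-\inf_Sf_Y\ge\tfrac14\sup_Sf_Y.$$
Multiply by $|S|\lesssim tT^6$ and sum. ∎

Let $F$ denote the law of $Y$. For good $i$, almost surely,
$$\Delta_if_Y(Y_i)\le4F(J_i),\qquad\Delta_i\bar f(Y_i)\le4F(J_i).\tag{S.1}$$

**Lemma 3.** *One has $\mathrm E\{F(J_i)^k|Y_i,\delta_i=1\}\lesssim n^{-k}$ for $k=1,2$. The part of any stratum not covered by the $J_i$ has expected $F$-measure $O(1/n)$. With probability tending to one, $\max_iF(J_i)\lesssim\log n/n$ and the cap in (2.1) is inactive for all good $i$.*

*Proof.* By (B4), a fixed interval of $F$-measure $u$ contains no complete case of the second half with probability at most $e^{-cnu}$. This remains true when one observation is left out. Apply it to intervals starting at $Y_i$ or at the left end of a stratum. Integration in $u$ and a union bound give all but the last assertion.

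There are polynomially many cells. By Bernstein's inequality, with probability tending to one, $\hat f\le2\bar f+C\log n/(ns)$ on all of them. Then (S.1) gives $\Delta_i\hat f(Y_i)=\tilde O\{n^{-1}+t/(ns)\}$ for all good $i$. By (3.1), this is below the cap. ∎

### S2. Proof of Proposition 1

**The term $I_5$.** Taking expectations over the first half and using Lemma 2(c),
$$\sum_{\rm bad}\hat W_i=\tilde O_p(t).\tag{S.2}$$
By (3.2), the bad indices and the bad strata contribute $\tilde O_p(t)$. By (B2), the region $|y|\ge T$ contributes less than any power of $n$. The uncovered parts of the good strata contribute at most a constant times the integral of $\langle y\rangle^4f_Y$ over them. By Lemma 3, this has expectation
$$\lesssim n^{-1}\sum_S\sup_S\langle y\rangle^4\lesssim n^{-1}\Big(t^{-1}\sum_j\langle j\rangle^{-2}+T^5\Big)\lesssim(nt)^{-1}.$$
These bounds do not depend on $V$, and are $O_p(r_n)$ by (3.1).

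**The term $I_4$.** We have $\sum_i\Delta_i\le2T$, and $\Delta_i\lesssim t\langle y\rangle^6$ for $y\in J_i$. Lemma 2(a) gives, for every $V$,
$$|I_4|\le\sum_i\Delta_i\int_{J_i}|\rho'|\lesssim h^{-m}T^5\max_iF(J_i)+th^{1-m}.$$
This is $O_p(r_n)$ by Lemma 3 and (3.1).

**The term $I_3$.** For $y$ in a good stratum, (S.1) and Lemma 3 give
$$f_Y(y)\,\mathrm E(\Delta_i|Y_i=y,\delta_i=1)\lesssim1/n.$$
Therefore
$$\mathrm E\max_V|I_3|\lesssim T^4\int_{-T}^T|\bar f-f_Y|=\tilde O(s^{1/m})\ll r_n.$$

**The term $I_2$.** Condition on the second half, on the event $\max_iF(J_i)\lesssim\log n/n$. Then $I_2$ is the centered average of $G(Y)$ over the first half, where
$$G=|c|^{-1}\sum_{Y_i\in c}\Delta_i\psi(Y_i)$$
on each cell $c$ of a good stratum, and $G=0$ elsewhere.

For such a cell, put $A_c=\sum_{Y_i\in c}\Delta_i$, and let $\bar f_c$ be the value of $\bar f$. At most one of the intervals $J_i$ starting in $c$ leaves $c$. With (S.1), this yields
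$$A_c\lesssim tT^6,\qquad \bar f_cA_c\le s\bar f_c+4\max_iF(J_i),\qquad\sum_c\bar f_cA_c\le4,\qquad\sum_cA_c\le2T.$$
Hence $\|G\|_\infty=\tilde O(t/s)$ and
$$\int G^2dF\lesssim T^8s^{-1}\sum_c\bar f_cA_c^2=\tilde O\{1+(ns)^{-1}\}.$$
Bernstein's inequality and a union bound over $\mathcal V$ give
$$\max_V|I_2|=\tilde O_p\{n^{-1/2}+(n^2s)^{-1/2}+t/(ns)\}=o_p(r_n).$$

**The term $I_1$.** Condition on all responses and indicators, which fixes the weights. Because the covariates are missing at random, the summands are independent and centered. They are bounded by $Cr_nT^2/\log^6n$. By (3.2), their variances sum to at most $CQ/h$, where $Q=\sum_i\hat W_i^2\langle Y_i\rangle^6$. Bernstein's inequality and a union bound give
$$\max_V|I_1|=O_p\{(Q\log n/h)^{1/2}+r_n\}.$$

By (S.2) and the cap, the bad indices contribute $\tilde O_p(hr_nt)$ to $Q$. Since $\mathrm E\hat f^2\lesssim\bar f^2+\bar f/(ns)$, the expected contribution of the good indices, given the second half, is
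$$\lesssim\sum_iF(J_i)^2\langle Y_i\rangle^6+\frac{T^6}{ns}\sum_i\Delta_iF(J_i)=O_p(n^{-1})+\tilde O_p\{(n^2s)^{-1}\}.$$
Here we used (S.1), Lemma 3 and $\mathrm E\langle Y\rangle^6\lesssim1$. By (3.1), $Q\log n/h=O_p(r_n^2)$. ∎

### S3. Proof of Theorem 2

We correlate a rapidly varying selection probability with a rapidly varying conditional law, as in Robins and Ritov (1997). We hide the correlation by matching moments in sparsely occupied cells, a device that Shen et al. (2020) used for a rough mean. The perturbation is placed among rare responses and near $x_0$, where (B2) restricts it least.

**Step 1: a homoscedastic law.** For a large constant $H$, let $p_0$ be a smooth symmetric density supported in $[-H-1,H+1]$ and equal to its maximum on $[-H,H]$. Put $\sigma_0^2=\int y^2p_0$.

By rescaling fixed functions, choose $\chi_0,\chi_1,\chi_2\in C_c^\infty(-H,H)$ with
$$\int y^l\chi_j=1\{l=j\}\quad(0\le l\le2),\qquad \|\chi_j\|_\infty\lesssim H^{-1-j}.$$
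Fix $H$ so that $|g\chi_1+g^2\chi_2|\le p_0/4$. Then
$$q_0(x,y)=p_0(y)+g(x)\chi_1(y)+g^2(x)\chi_2(y)$$
is a density for $(X,Y)$ with uniform design, mean $g$ and variance $\sigma_0^2$.

Let $D=[H+3,H+4]$. Take $b\in C_c^\infty(H+2,H+5)$ with $b\ge0$ and $b=1$ on $D$. The function $\tilde b=b-\sum_{l=0}^2\chi_l\int y^lb$ is orthogonal to $1$, $y$ and $y^2$.

**Step 2: the priors.** Define $L$, $h$, $\varphi$ and $k$ by
$$L=\lceil\sqrt{\log n}\rceil,\qquad ne^Lh^{2\beta+m-1}=1,\qquad\varphi=h^\beta,\qquad k=\lceil n\varphi e^L\rceil.$$
Then $k\to\infty$ and $\varphi kh^{m-1}\le2$.

Let $u_0,\dots,u_L$ be equally spaced from $1/2$ to $1$. Let $\ell_j$ be the Lagrange weights with $\sum_j\ell_jA(u_j)=A(0)$ for every polynomial $A$ of degree at most $L$. Put $\kappa=1/\sum_j|\ell_j|$. Since $|\ell_j|\le(2L)^L/\{j!(L-j)!\}$, we have $\kappa\ge(4e)^{-L}$.

Let $U=u_j$ with probability $\kappa|\ell_j|$. Under the first prior, let $\xi$ be an independent symmetric sign. Under the second, let $\xi=\operatorname{sign}\ell_j$ when $U=u_j$. Thus $\mathrm E\xi$ equals $0$ and $\kappa$, respectively. Under both priors,
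$$\mathrm E\{\xi A(U)\}=0\quad\text{whenever }\deg A\le L\text{ and }A(0)=0.\tag{S.3}$$

Cut $D$ into $k$ equal cells, and attach to them independent copies $(\xi_j,U_j)$ of $(\xi,U)$. Take $\zeta,\eta\in C_c^\infty(0,1)$ with values in $[0,1]$, such that $\int\zeta>0$ and $\eta=1$ on the support of $\zeta$. Let $\zeta_j$ and $\eta_j$ be their affine transplants to cell $j$. Let $\chi$ be the Legendre polynomial of degree two transplanted to $D$, so that $|\chi|\le1$ on $D$ and $\int_D\chi=\int_Dy\chi=0<\int_Dy^2\chi$.

Let $v(x)=v_*\{(x-x_0)/h\}$, where $v_*\in C_c^\infty(-1,1)$ is even, $|v_*|\le1=v_*(0)$ and $\int v_*=0$. For small $h$ we have $\int_0^1v=0$, also when $x_0$ is an endpoint. Set
$$R=\chi\sum_j\xi_j\zeta_j,\qquad\pi=1-\sum_j(1-U_j)\eta_j,\qquad q^\circ=q_0+\varphi\tilde b(y)+\varphi v(x)R(y).$$

To make the conditional moments exact, put $c_2=\int\zeta\int_Dy^2\chi$ and define
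$$a_l=\int y^lR-1\{l=2\}c_2\mathrm E\xi,\qquad q=q^\circ-\varphi v(x)\sum_{l=0}^2a_l\chi_l(y).$$
The $a_l$ are bounded. They have mean $O(1/k)$ by a Riemann sum approximation, and variance $O(1/k)$ by independence. The priors are the two laws of $(q,\pi)$.

**Step 3: membership in $\mathcal P(g)$.** For small $\varphi$, both $q$ and $q^\circ$ are probability densities, and both lie between $p_0/2$ and $2p_0$ for $|y|\le H$. Under $q$ the design is uniform, the mean is $g$, and
$$\sigma^2(x)=\sigma_0^2+c_2\varphi v(x)\mathrm E\xi.$$
This gives (B1) and assertions (a) and (b).

Assumption (B4) holds because $\pi\ge1/2$. Assumption (B3) holds on $[-H,H]$ by the bounds just stated. Elsewhere it holds because $f_Y=p_0+\varphi b$ and $q\le2f_Y$. Finally, $f(x,u)=q(x,g(x)+u)$ has bounded support, and
$$|\partial_xf|=|\partial_xq+g'\partial_yq|\lesssim1+\varphi/h+\varphi k\sup_{|x-x_0|\le h}|g'(x)|\lesssim1.\tag{S.4}$$
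This gives (B2). It is the only place where flatness is used.

**Step 4: the data cannot separate the priors.** The squared Hellinger distance between $q$ and $q^\circ$ is $O(\varphi^2h\sum_la_l^2)$. For samples of size $n$, its prior expectation is therefore $O(n\varphi^2h/k)=o(1)$. So we may replace $q$ by $q^\circ$ under both priors.

Under $q^\circ$, the law of $Y$ does not depend on the $(\xi_j,U_j)$, and has density $\varphi$ on $D$. The probability that some cell contains more than $L$ responses is at most
$$k(n\varphi/k)^{L+1}\le n\varphi e^{-L^2}\le\varphi\to0.$$

Condition on responses for which this does not happen. Observations outside $D$ have the same conditional law under both priors, and different cells are independent. The conditional likelihood in cell $j$ is
$$\prod_{\delta_i=1}\pi(Y_i)\{1+\xi_jv(X_i)\chi(Y_i)\zeta_j(Y_i)\}\prod_{\delta_i=0}\{1-\pi(Y_i)\},$$
with the products taken over all observations in that cell.

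Because $\xi_j^2=1$, this equals $A_0(U_j)+\xi_jA_1(U_j)$ for polynomials of degree at most $L$. Each nonzero term of $A_1$ involves a complete case with $\zeta_j(Y_i)\ne0$, and for that case $\pi(Y_i)=U_j$. Hence $A_1(0)=0$. By (S.3), the averaged likelihood is $\mathrm EA_0(U)$ under both priors. This proves (c).

**Step 5: a locally constant mean.** Fix $h$ so small that $g'=0$ on the support of $v$ and the bounds of Step 3 hold. Take $\varphi=h^\beta$, $L=1$ and $k=n^3$. The term involving $k$ in (S.4) vanishes. The two errors in Step 4 are $O(n/k)$ and $O(n^2/k)$. The separation $c_2\kappa\varphi$ does not depend on $n$. ∎

*Remark.* If (B3) is dropped, replace $\varphi\tilde b(y)$ by $\varphi v_0(x)\tilde b(y)$, where $v_0\ge|v|$ is a smooth bump of width $O(h)$. The density of $Y$ on $D$ is then a constant of order $\varphi h$. The same proof works with $k=\lceil n\varphi he^L\rceil$ and $ne^Lh^{2\beta+m}=1$, and gives the lower bound $n^{-\beta/(2\beta+m)-o(1)}$. Without (B3), even a nondegenerate critical point rules out the oracle rate.

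### S4. Proof of Theorem 3

Parts (b) and (c) follow from Theorems 1 and 2. If $g'$ and $g''$ have a common zero, Theorem 2 applies with $m=3$ and excludes the rate in (a). If they have none, Theorem 1 applies with $m=2$ and gives the upper bound in (a).

For the lower bound in (a), take $\pi=1$ and $h=(\log n/n)^{1/(2\beta+1)}$. Consider $q_0$ and the densities
$$q_0+ch^\beta v_*\{(x-x_j)/h\}\chi_2(y),$$
where the $x_j$ are of the order of $1/h$ points spaced $2h$ apart. These laws lie in $\mathcal P(g)$, and their variance functions are at least $ch^\beta$ apart. For samples of size $n$, their Kullback–Leibler divergences from $q_0$ are $O(c^2nh^{2\beta+1})=O(c^2\log n)$. For small $c$, Fano's inequality gives $\mathcal R_n(g)\gtrsim h^\beta$. ∎
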